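# Learning Finite Automata from Labeled Runs: A Square-Root Threshold for Clocked Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many state labels make a finite automaton learnable when the learner cannot choose inputs but sees the labels along the run of each example. Take an automaton with $n$ states and $k$ input symbols, pair its states with a clock of period $O(\log n)$, and label the pairs at random with $L$ labels. For fixed $k$ and $L$ there is a threshold at $L=\sqrt k$. If $L^2>k$, every automaton is, with high probability, exactly learnable in polynomial time from equivalence queries alone, and hence PAC learnable under every distribution. If $L^2<k$, then for every $c<1/2$ some automata require $2^{n^c}$ queries or hypothesis states, and PAC learning is at least as hard as learning DNF. When $k\ge CL^2\log^2L$ for an absolute constant $C$, the query bound holds however carefully the clocked automaton is labeled. We also show that without a clock, $O((\log n)^\epsilon)$ carefully chosen labels suffice over a fixed alphabet.

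## 1 Introduction

Finite automata are hard to learn when someone else chooses the inputs. Angluin [2] proved that polynomially many equivalence queries of polynomial size do not suffice. Kearns and Valiant [12] proved that PAC learning, even of acyclic automata, is as hard as inverting RSA. On the other hand, learning is trivial if every example lists the states that it visits. That takes $\log n$ bits per step, and it is natural to ask how much less will do.

Angluin, Becerra-Bonache, Dediu and Reyzin [3] introduced a framework for such questions. A teacher attaches labels from a small set to the states, carefully or at random, possibly after unfolding the automaton into a larger equivalent one. Their learner queries strings of its own choice. Freund et al. [11] had shown that randomly labeled automata can be learned passively from a random walk. Neither result covers a learner whose inputs are chosen by an adversary.

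Other kinds of annotation have been studied since. Angluin and Chen [4] learn random automata from uniform strings together with the states they reach. Charikar, Kleinberg and Pabbaraju [7] show that traces with $k+1$ colors permit identification in the limit, without a bound on efficiency. Bhattamishra et al. [5] show that cryptographic hardness survives when every prefix is annotated with its membership and its viable next symbols, which takes $k+1$ bits per step.

In this paper we show that a number of labels independent of $n$ can replace the ability to choose inputs. We let the label depend on the state and on the position in the input modulo $O(\log n)$. We call this unfolding a *clock*. For fixed $k$ and $L$ the results are as follows.

- If $L^2>k$, random labels make every clocked automaton learnable in polynomial time, even from counterexamples chosen by an adversary who knows the labels (Theorem 1). In particular, one bit per step suffices for binary and ternary inputs.
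- If $L^2<k$, random labels do not suffice (Theorem 2). For equivalence queries with automata as hypotheses, this needs no complexity assumption.
- If $k\ge CL^2\log^2L$, no way of labeling the clocked automaton suffices for such queries (Theorem 3).

Thus the best teacher with a clock needs $\frac12\log k-O(\log\log k)$ bits per step, and a random teacher succeeds with at most $\frac12\log k+1$. The rate is half a bit of label per bit of input.

The obvious aim for a teacher is to make recent inputs and labels determine the current state, in the spirit of the output augmentation of Kohavi and Lavallee [13]. A union bound gives this when $L>k$. With half as many bits, the same bound leaves two candidates for the state, and the ambiguity may last forever. The learner can tolerate this, because every map on two points is affine over $\mathbb F_2$. With fewer bits still, three candidates can persist, and three points suffice to evaluate a DNF formula. The contrast between widths two and three is known for branching programs, from Ergün, Kumar and Rubinfeld [10] and Bshouty, Tamon and Wilson [6]. We show that it governs the number of labels needed for automata of arbitrary size and structure.

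The lower bounds concern clocks and not arbitrary unfoldings. A teacher allowed about $n^{1+\log k}$ states can buffer $\log n$ input symbols while spelling out the name of a state with two labels. In Section 5 we consider the opposite extreme, a teacher who may not unfold at all.

## 2 Preliminaries

An automaton $M$ has a set $Q$ of at most $n$ states, an initial state $q_0$, an input alphabet $X$ of size $k\ge2$, and an output in a finite set $Y$ at each state. Transitions are deterministic. We write $qw$ for the state reached from $q$ on $w\in X^*$, and $M(w)$ for the output of $q_0w$. An **acceptor** has $Y=\{0,1\}$. Logarithms are base 2, except for $\ln$.

### 2.1 Labeled Runs and Clocks

A **labeling** assigns one of $L$ labels to each state. It is **random** if the labels are independent and uniform. The **trace** of a run is the sequence of labels of its states, including the first. The trace of a string is that of its run from the initial state.

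The learner knows $X$, $Y$, $L$, $n$ and any confidence parameter. In an **equivalence query** it submits an automaton $H$. If $H(w)=M(w)$ for all $w$, it has succeeded. Otherwise it receives a **labeled counterexample**: a string $w$ with $H(w)\ne M(w)$, the value $M(w)$, and the trace of $w$. The choice of $w$ may depend on the labeling. No other queries are allowed.

In the PAC version, each random example comes with its output and its trace, and the distribution may depend on the labeling. The hypothesis must predict the output from the input alone. A polynomial-time equivalence query algorithm gives a polynomial-time PAC algorithm, by testing each hypothesis on fresh examples [1].

The **clocked automaton** $M_P$ has states $Q\times\mathbb Z_P$, initial state $(q_0,0)$, and transitions $(q,i)a=(qa,i+1)$. The output of $(q,i)$ is that of $q$, and $i$ is its **phase**. The period $P$ is fixed in advance and known to the learner.

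An automaton is **leveled** if, apart from a sink, its states are divided into levels, with the initial state in the first and every transition leading to the next level or to the sink. Each state other than the sink then occurs in only one phase. Labeling $M_P$ therefore amounts to labeling $M$, as far as runs that avoid the sink are concerned.

## 3 Learning Above the Threshold

**Theorem 1.** *Fix $\epsilon>0$, and let $L\ge k^{1/2+\epsilon}$ and $0<\delta\le1/2$. There are a period $P=O(\log(n/\delta))$ and a deterministic learner with the following property. For every automaton $M$ with at most $n$ states, with probability at least $1-\delta$ over a random labeling of $M_P$, the learner succeeds against every choice of labeled counterexamples. The number and size of its queries are polynomial in $n$, $L$, $|Y|$ and $1/\delta$. Its running time is polynomial in these and the length of the longest counterexample.*

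Every fixed pair with $L^2>k$ satisfies the hypothesis for some $\epsilon$. The degree of the polynomials depends only on $\epsilon$.

We begin with two-state machines over a large alphabet. The next lemma is a variant of the learnability of width-two branching programs [6, 10]. We include a proof because we need its hypotheses to be small automata.

Let $\Gamma$ be a finite alphabet in which each letter $g$ has an unknown map $f_g:\mathbb F_2\to\mathbb F_2$. Consider strings $g_1\cdots g_r$ for which $f_{g_1}$ is constant. The **value** of such a string is the constant $f_{g_r}\circ\cdots\circ f_{g_1}$.

**Lemma 1.** *There is a polynomial-time algorithm that predicts values, is updated only after mistakes, and makes at most $|\Gamma|(|\Gamma|+2)$ mistakes. Each of its predictors is an automaton with at most $2|\Gamma|$ states.*

*Proof.* Each $f_g$ is either constant or a bijection $b\mapsto b+\beta_g$. The algorithm keeps a set $B$ of letters known to be bijective, initially empty. For each $g\notin B$ it keeps a list of equations and an affine function $A_g:\mathbb F_2^\Gamma\to\mathbb F_2$ satisfying them.

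Given a string, let $g$ be its last letter outside $B$. Let $v\in\mathbb F_2^\Gamma$ count, modulo 2, the letters after that position. The prediction is $A_g(v)$. After a mistake with correct value $b$, add the equation $A_g(v)=b$ and solve again. If there is no solution, put $g$ in $B$.

Suppose that $B$ has so far contained only bijective letters, and that $f_g$ is the constant $c$. Then $v\mapsto c+\sum_h\beta_hv_h$, summed over the bijective letters $h$, satisfies every equation for $g$. So $g$ does not enter $B$. By induction $B$ contains only bijective letters, and in particular every string has a letter outside $B$.

Each mistake charged to $g$ either adds a point outside the affine span of its earlier points or makes its equations inconsistent. There are thus at most $|\Gamma|+2$ such mistakes.

The predictor need only remember a pair $(g,b)$. On a letter $h\notin B$ it moves to $(h,A_h(0))$. On a letter $h\in B$ it adds to $b$ the coefficient of $v_h$ in $A_g$. Its output is $b$. $\square$

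*Proof of Theorem 1.* Let $\rho=L^2/k$ and $\eta=4\epsilon/(1+2\epsilon)$, so that $\rho\ge L^\eta\ge2^\eta$. Let $t$ be the least positive integer with
$$(t+1)n^3\le\delta\rho^t,$$
and set $P=t+1$. For a constant $C_\epsilon$ we have $j+1\le C_\epsilon\rho^{j/2}$ for all $j\ge0$. Hence $\rho^{t-1}\le(C_\epsilon n^3/\delta)^2$. It follows that $t=O(\log(n/\delta))$ and that
$$(kL)^t\le L^{3t}\le\rho^{3t/\eta}\le(C_\epsilon Ln^3/\delta)^{6/\eta}.\tag{1}$$

Call the labeling **good** if no three runs of $M_P$ start in the same phase, read the same string of length $t$, have the same trace, and end in three different states. Runs that end in different states are in different states at every step. Moreover, the $t+1$ phases are distinct. Three runs with different ends therefore visit $3(t+1)$ different states of $M_P$, and their traces agree with probability $L^{-2(t+1)}$. The labeling fails to be good with probability at most
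$$Pn^3k^tL^{-2(t+1)}\le\delta.$$
Assume from now on that it is good.

*Reduction to two states.* The **window** of a run at time $i$ consists of its current phase, its last $\min(i,t)$ input symbols, and its last $\min(i,t)+1$ labels. By (1), the set $\Omega$ of possible windows has polynomial size. The next window is determined by the current window, the next input symbol and the next label.

To a window $\omega$ with input string $w$ we associate a set $E(\omega)\subseteq Q$. If $|w|<t$, let $E(\omega)=\{q_0w\}$. If $|w|=t$, let $E(\omega)$ consist of the ends of all runs on $w$ with the phases and labels specified by $\omega$. The current state always belongs to $E(\omega)$, and goodness gives $|E(\omega)|\le2$. Number the elements of each $E(\omega)$ starting from 0.

The **outlook** of a state of $M_P$ is a fixed-length binary encoding of its output and of the labels of its $k$ successors, with a separate field for each. Let $\Gamma$ contain three kinds of letters.

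1. A start letter, whose map is the constant 0.
2. A step letter $(\omega,a,y)$ for every window, input symbol and label. If $\omega'$ is the resulting window, its map sends the number of $q\in E(\omega)$ to the number of $qa$ in $E(\omega')$.
3. A reading letter $(\omega,j)$ for every window and bit position. Its map sends the number of $q\in E(\omega)$ to bit $j$ of the outlook of $q$ in the phase of $\omega$.

Values left undefined are set to 0. The learner knows $\Gamma$, which has polynomial size, but it does not know the maps. An input string and its trace determine a start letter followed by step letters. Appending the reading letter $(\omega,j)$ for the final window gives a string whose value is bit $j$ of the outlook of the state reached.

*The learner.* A first, arbitrary query either succeeds or reveals the label of the initial state. The learner then runs the algorithm of Lemma 1.

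A state of its hypothesis $H$ is a window together with a state of the current predictor. Applying the reading letters to this pair gives a predicted outlook, in which invalid fields are decoded arbitrarily. The output of $H$ is the predicted output. On input $a$, it takes the predicted label $y$ of the $a$-successor, updates the window, and passes $(\omega,a,y)$ to the predictor. Thus $H$ is an automaton over $X$ with at most $2|\Omega||\Gamma|$ states.

Given a counterexample, the learner finds the first label that $H$ predicts incorrectly. If there is none, it takes the final output. Up to that point $H$ has used the true trace. The learner therefore obtains a string over $\Gamma$ on which the predictor is wrong, together with its correct value, and updates the predictor. By Lemma 1 it makes at most $|\Gamma|(|\Gamma|+2)+2$ queries. $\square$

**Corollary 1.** *Under the hypotheses of Theorem 1, with probability at least $1-\delta$ over the labeling, $M$ is PAC learnable in polynomial time under every distribution. Also, the labels along any infinite walk can be predicted online with polynomially many mistakes in total and no resets.*

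*Proof.* The first claim follows from the conversion in Section 2.1. For the second, feed the observed trace to the predictor. Every incorrectly predicted label after the initial one yields a mistake in the sense of Lemma 1. $\square$

## 4 Lower Bounds

Both lower bounds find a three-state computation that the labels do not expose. We first show why this is enough.

### 4.1 Corridors

A **triple** is an ordered list of three different states, in positions $0,1,2$. It is **monochromatic** if the three labels agree. We use two maps on positions:
$$\kappa:\ 0\mapsto1,\ 1\mapsto1,\ 2\mapsto2,\qquad\qquad\theta:\ 0\mapsto2,\ 1\mapsto0,\ 2\mapsto2.$$

Consider acceptors $M_\sigma$, for $\sigma\in\{0,1\}^N$, with a common state set and a common labeling. A **corridor with $N$ gates** consists of monochromatic triples $h_0,\ldots,h_N$ and the following strings, none of which depends on $\sigma$.

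- An entry string leads from the initial state to position 0 of $h_0$, along a path independent of $\sigma$.
- Gate $r$ has three strings, called *idle*, *test* and *close*. They take position $i$ of $h_{r-1}$ to positions $i$, $\kappa^{\sigma_r}(i)$ and $\theta(i)$ of $h_r$, respectively. The trace of each is independent of $i$ and $\sigma$.
- An exit symbol takes position 2 of $h_N$ to a fixed accepting state, and the other positions to a fixed rejecting state.

Let $N=s(2s+1)$, and divide the gates into $s$ rows of length $2s+1$. Encode $x\in\{0,1\}^{s\times2s}$ as a string $e(x)$ as follows. Begin with the entry string. At gate $j\le2s$ of row $i$, use idle if $x_{ij}=1$ and test if $x_{ij}=0$. At the last gate of each row use close. Finish with the exit symbol.

Position 0 then means that the current term is still true, position 1 that it has been falsified, and position 2 that an earlier term was true. Hence
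$$M_\sigma(e(x))=\bigvee_{i=1}^s\ \bigwedge_{j\le2s:\ \sigma_{ij}=1}x_{ij}.\tag{2}$$
The trace of $e(x)$ is determined by $x$ and this value. This encoding follows the reduction from DNF to width three in [10]. The next lemma adapts Angluin's approximate fingerprint argument [2].

**Lemma 2.** *There is a distribution on $\sigma$, depending only on $s$, with the following property. For every corridor with $s(2s+1)$ gates, counterexamples can be chosen so that a learner making at most $e^{s/16}$ queries, each with at most $e^{s/16}$ states, succeeds with probability at most $e^{-s/16}$.*

*Proof.* Choose $\pi_1,\ldots,\pi_s$ independently and uniformly from $\{1,\ldots,s\}$. Let row $i$ of $\sigma$ have ones exactly in places $\pi_i$ and $s+\pi_i$. Call $x$ *diagonal* if each of its rows has the form $(v,\bar v)$, where the bar denotes complement. By (2), every target rejects the encodings of diagonal inputs.

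To each hypothesis $H$ with at most $e^{s/16}$ states we assign an input $x_H$. If $H$ accepts the encoding of a diagonal input, take that input. It is a counterexample for every target.

Otherwise construct $x_H$ row by row. Starting from the state that $H$ has reached, at least $2^se^{-s/16}$ choices for the first half of the row lead to one and the same state. By Hoeffding's inequality, a Hamming ball of radius $s/4$ has at most $2^se^{-s/8}$ points. So two of these choices, $u$ and $v$, differ in more than $s/4$ places. Exchanging them if necessary, more than $s/8$ places have $u_j=1$ and $v_j=0$. Let the row be $(u,\bar v)$.

This row leads $H$ to the same state as $(v,\bar v)$. By induction, $H$ treats $x_H$ as it treats a diagonal input, and rejects it. But each term of (2) is true with probability greater than $1/8$, independently. In both cases, then, $e(x_H)$ fails to be a counterexample with probability at most $(7/8)^s\le e^{-s/8}$.

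The adversary returns $e(x_H)$ whenever it is a counterexample. Its value and trace are then determined by $H$. Fix the learner's coins, and consider the sequence of hypotheses it produces if it always receives this answer. That sequence does not depend on $\sigma$. With probability at least $1-e^{s/16}e^{-s/8}$ all the answers are valid, and the learner fails. $\square$

### 4.2 Random Labels

**Theorem 2.** *Fix $k$ and $L$ with $L^2<k$, and fix $c<1/2$. Let $n$ be sufficiently large and let $P$ be any period. Consider a learner, possibly randomized and computationally unbounded, that makes at most $2^{n^c}$ queries with at most $2^{n^c}$ states each. There are an acceptor $M$ with at most $n$ states and a rule for choosing counterexamples such that, when $M_P$ is randomly labeled, the learner succeeds with probability less than $1/2$.*

*Proof.* We construct leveled acceptors, so the clock is irrelevant. Given $N$, put
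$$\mu=\frac{k}{L^2}>1,\qquad p=\frac{\mu-1}{4\mu L^2},\qquad B=\left\lceil\frac{\ln(8(N+1))}{p}\right\rceil,$$
and let $d$ be the least positive integer with $\mu^d\ge6B\ln(24N)$.

Gate $r$ has $B$ copies. Copy $b$ has states $(r,b,w,i)$, where $w\in X^*$, $|w|<d$, and $i$ is a position. Its *root triple* is the one with empty $w$. Reading a symbol appends it to $w$ until a string of length $d$ is complete.

A **wiring** assigns to each $(r,b,w)$ with $|w|=d$ a copy $b'$ and one of the three operations idle, test and close. The transition that completes $w$ leads to the root triple of copy $b'$ of gate $r+1$, in the position prescribed by the operation and $\sigma_r$. We choose all entries of the wiring independently and uniformly.

For $r=N+1$ there are only $B$ root triples, followed by the exit transitions. A tree from the initial state leads to position 0 of each root triple of gate 1. Unspecified transitions go to the sink. There are $O(NBk^d)=N(\log N)^{O(1)}$ states.

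Now label the states at random. Fix a copy of a gate. Call a string of length $d$ *open* if the triples of all its $d$ proper prefixes are monochromatic, and let $Z$ count the open strings. Triples are monochromatic independently with probability $L^{-2}$, so $\mathbb EZ=\mu^d$. There are at most $k^{2d-j}$ pairs of strings whose longest common prefix has length $j$, and each such pair involves at least $2d-j-1$ triples. Therefore
$$\mathbb EZ^2\le\sum_{j=0}^dL^2\mu^{2d-j}\le\frac{L^2\mu^{2d+1}}{\mu-1}.$$
The Paley–Zygmund inequality gives $\Pr[Z\ge\mu^d/2]\ge p$.

Call a copy *usable* if $Z\ge\mu^d/2$, or, for $r=N+1$, if its root triple is monochromatic. Except with probability $(N+1)e^{-pB}\le1/8$, every $r$ has a usable copy. Select the first one for each $r$.

This selection does not depend on the wiring. Fix a gate and an operation. The probability that no open string of the selected copy is wired to the next selected copy with that operation is at most
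$$\exp\left(-\frac{\mu^d}{6B}\right)\le\frac1{24N}.$$
Summing over gates and operations, the selected root triples form a corridor with probability at least $3/4$.

Fix a wiring for which this holds with probability at least $3/4$ over the labels. Take $s=\lfloor n^{c'}\rfloor$ with $c<c'<1/2$, and $N=s(2s+1)$. The acceptors have at most $n$ states. By Lemma 2, the learner's probability of success, averaged over $\sigma$, is at most $1/4+e^{-s/16}<1/2$. Some $\sigma$ therefore gives the required acceptor. $\square$

Theorems 1 and 2 show that when $k$ is not a perfect square, the least sufficient number of random labels is exactly $\lceil\sqrt k\rceil$. The case $L^2=k$ remains open.

### 4.3 Careful Labels

A careful teacher sees the automaton before labeling it. It can break up any triples that were planned in advance, and it can use the labels to transmit information about the transitions. We show that together these powers save at most a logarithmic factor in the number of labels.

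**Theorem 3.** *There is an absolute constant $C$ such that, for fixed $L\ge2$ and $k\ge CL^2\log^2L$, the conclusion of Theorem 2 holds with random labeling replaced by any rule that assigns a labeling with $L$ labels to each clocked acceptor.*

Let $W=11L$ and $K=\lfloor k/2\rfloor$. For a map $\phi$ on positions, say that $f:[W]\to[W]$ takes a triple $x$ to a triple $y$ **by $\phi$** if $f(x_i)=y_{\phi(i)}$ for $i=0,1,2$. Put
$$\nu=\frac{KL^2}{W^3},\qquad J=\lfloor\nu/2\rfloor.$$

A list $(f_1,\ldots,f_K)$ of maps is **rich** if the following holds for every $\phi$ and all families $\mathcal A$ and $\mathcal B$, each consisting of $L$ disjoint triples. There are at least $J$ pairs $(x,a)$ with $x\in\mathcal A$ such that $f_a$ takes $x$ to a member of $\mathcal B$ by $\phi$.

**Lemma 3.** *If $C$ is large enough, at least half of all lists are rich.*

*Proof.* Choose the maps uniformly at random, and fix $\phi$, $\mathcal A$ and $\mathcal B$. Each of the $LK$ pairs $(x,a)$ qualifies with probability $L/W^3$. These events are independent because the triples of $\mathcal A$ are disjoint. By the Chernoff bound, fewer than $J$ pairs qualify with probability at most $e^{-\nu/8}$. There are at most $27W^{6L}$ choices of $\phi$, $\mathcal A$ and $\mathcal B$, while $\nu\ge CL\log^2L/4000$. A union bound completes the proof. $\square$

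*Proof of Theorem 3.* Let $R=1+\lceil\log L\rceil$ and $D=1+4WR\log L$. Since $D=O(L\log^2L)$, we may choose $C$ so that $J\ge10D$. Given $N$, let $T=4N$.

*The acceptors.* There are $T(2R+1)+1$ layers of $W$ states. The steps between them form $T$ blocks of length $2R+1$. Designate $K$ input symbols as *public* and $K$ others as *secret*. In every step, the public symbols act by one fixed rich list. In the middle step of block $r$, the secret symbols act by a list $F_r$.

Since $k\ge W$, we can give the initial state a transition to each state of the first layer. Likewise, each state of the last layer has a symbol that takes it to the accepting state and takes the rest of that layer to the rejecting state. Unspecified transitions go to the sink. The acceptor is leveled and has at most $4WRT$ states besides the sink.

By Lemma 3, at least a fraction $2^{-T}$ of the sequences $(F_1,\ldots,F_T)$ consist of rich lists. Apart from the sink there are at most $L^{4WRT}$ labelings. So there is a set $\mathcal F$ of such sequences, of density at least $2^{-DT}$ among all sequences, that all receive the same labeling. Fix this labeling.

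*Public routes.* In each layer choose $3L$ disjoint monochromatic triples. This is possible because grouping the states of each label into triples leaves at most $2L$ states over. Join a chosen triple to a chosen triple in the next layer if some public symbol takes the first to the second by the identity. By richness, any $L$ triples in one layer have more than $2L$ neighbors in the next. The same holds backwards.

We claim that among any $L$ triples of a layer, some single triple reaches more than $2L$ triples $R$ layers later. The whole set reaches more than $2L$ triples after one step. If a set reaches more than $2L$ triples after $j$ steps, one of its halves reaches more than $L$, and so reaches more than $2L$ after $j+1$ steps. Halving $\lceil\log L\rceil$ times proves the claim.

Thus fewer than $L$ triples of a layer lack this property, and fewer than $L$ lack the corresponding backward property. At each block boundary choose a **hub** that has both. At the first and last boundaries only one direction is needed.

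In block $r$, choose a family $\mathcal A_r$ of $L$ triples just before the middle step that are reachable from the left hub. Choose a family $\mathcal B_r$ of $L$ triples just after the middle step that reach the right hub. By richness, for every $\phi$ some public symbol takes a member of $\mathcal A_r$ to a member of $\mathcal B_r$ by $\phi$. Taking $\phi$ to be the identity and $\theta$ gives idle and close strings for the block. They pass only through monochromatic triples and do not depend on the secret lists.

*Secret routes.* A **switch** of block $r$ is a pair $(x,a)$, with $x\in\mathcal A_r$ and $a$ secret, such that $a$ takes $x$ to some $y\in\mathcal B_r$ by the identity or by $\kappa$. Its *setting* is 0 in the first case and 1 in the second. Flipping the setting changes the image of $x_0$ between $y_0$ and $y_1$. It changes neither the set of switches nor their target triples.

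Consider the sequences having at least $J$ switches in every block, which include all of $\mathcal F$. Order the pairs $(x,a)$ in a fixed way. Flipping the first $J$ switches of each block partitions these sequences into cubes $\{0,1\}^{T\times J}$. Some cube contains at least $2^{(J-D)T}$ members of $\mathcal F$.

A subset of this cube is no larger than the product of its projections on the $J$ columns. Hence, for some $j$, these members of $\mathcal F$ give at least
$$2^{(1-D/J)T}\ge2^{0.9T}$$
different settings to the $j$th switches of the $T$ blocks.

The Sauer–Shelah lemma [14] states that a set of more than $\sum_{i<N}\binom Ti$ binary vectors of length $T$ realizes all $2^N$ patterns on some $N$ coordinates. For $T=4N$ this sum is at most $2^{0.82T}$. So there are $N$ blocks whose $j$th switches take every pattern $\sigma\in\{0,1\}^N$. For each $\sigma$ choose a member of $\mathcal F$ in the cube with that pattern, and let $M_\sigma$ be its acceptor.

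These $N$ blocks are the gates. The test string follows a public route from the left hub to the $j$th switch, crosses it, and follows a public route to the right hub. The remaining blocks are crossed by their idle strings, which we attach to the strings of neighboring gates. All the $M_\sigma$ receive the same labeling, so we have a corridor with $N$ gates.

For fixed $L$ the acceptors have $O(N)$ states. Lemma 2, with $s$ chosen as in Theorem 2, completes the proof. $\square$

The same corridors give evidence of hardness for arbitrary polynomial-time hypotheses.

**Corollary 2.** *Fix $L^2<k$. Suppose a polynomial-time algorithm has the following property for every clocked acceptor: with probability at least $1/2$ over a random labeling, it PAC learns the acceptor under every distribution. Then DNF formulas are PAC learnable in polynomial time.*

*If $k$ and $L$ are as in Theorem 3, a polynomial-time PAC learner for any labeling rule gives a polynomial-time PAC learner for DNF with polynomial advice.*

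*Proof.* A DNF formula with $s$ terms in $s$ variables $z$ is an instance of (2) in which every row of $x$ is $(z,\bar z)$. Given the strings and labels of a corridor, an example for the formula can be converted into $e(x)$, its output and its trace, without knowing $\sigma$. A hypothesis for the acceptor then gives a hypothesis for the formula with the same error.

For random labels, generate the wiring and labels of Theorem 2 and search for the corridor, which takes polynomial time. With probability at least $1/4$, the corridor exists and the labeling is favorable to the learner. Repetition and testing on fresh examples raise the confidence. For careful labels, supply the corridor as advice. $\square$

Polynomial-time learning of DNF is impossible under the random $K$-SAT assumption of Daniely and Shalev-Shwartz [8], and also under the assumption that local pseudorandom generators with polynomial stretch exist [9]. The second part of the corollary calls for the nonuniform versions of these assumptions.

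It remains open whether the factor $C\log^2L$ in Theorem 3 can be removed.

## 5 Automata Without a Clock

Without a clock, a run may circle among a few states and reveal no new labels, so the union bound of Theorem 1 fails. A careful teacher can still manage with few labels.

**Theorem 4.** *Fix $k$ and $\epsilon>0$. There is a polynomial-time learner such that every automaton with at most $n$ states has a labeling of its own states with $O((\log n)^\epsilon)$ labels under which it is learned from equivalence queries with labeled counterexamples.*

Call a labeling **$m$-merging** if two runs on the same string with the same trace end in the same state whenever one of them visits at least $m$ different states. The theorem follows from the next two lemmas, with $d\ge\max(3,3/\epsilon)$.

**Lemma 4.** *For fixed $k$ and $d\ge2$, every automaton has an $m$-merging labeling with $O((\log n)^{3/d})$ labels, where $m=O(\log n/\log\log n)$.*

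*Proof.* We may assume that $n$ is large. Each label is a pair $(\chi,\lambda)$. Choose the color $\chi$ so that two different states have different colors whenever one reaches the other in at most $d$ steps. This relation has out-degree at most $k^{d+1}$, so $2k^{d+1}+1$ colors suffice. Choose $\lambda$ at random from $L_0$ values.

Consider two runs on the same string, with the same trace, that never occupy the same state at the same time. Let $U$ initially contain their starting states. Call a time interval *fresh* if, during it, one run avoids $U$ and visits exactly $d$ different states.

Choose a fresh interval that ends earliest. Let $u$ and $v$ be the states at its start, with $u$ on the run that avoids $U$. Both are within $d$ steps of $U$, since otherwise a fresh interval would have ended earlier.

The $d$ states of the first run in this interval have different colors. The second run cannot visit $d+1$ states there, because the first $d+1$ would also have different colors. So within the interval, the color determines the state on each run, and the two runs close loops at the same times. Deleting loops gives strings $z_1,\ldots,z_d$ of length less than $d$ such that the $uz_j$ are the $d$ states of the first run, and $vz_j$ is visited at the same time as $uz_j$.

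No $vz_j$ equals any $uz_i$: the colors would force $i=j$, and the runs never meet. The equalities $\lambda(uz_j)=\lambda(vz_j)$ therefore have probability $L_0^{-d}$, conditional on $\lambda$ outside the states $uz_j$. Add all the states $uz_j$ and $vz_j$ to $U$, and repeat from the beginning of the runs.

During the first $g$ rounds $|U|\le4dg$. Each round is specified by $(u,v,z_1,\ldots,z_d)$, for which there are at most $C_0g^2$ choices, where $C_0$ depends only on $k$ and $d$. The equalities of earlier rounds involve only states of $U$. Thus the probability that some pair of runs allows $g$ rounds is at most
$$n^2(C_0g^2L_0^{-d})^g.$$
This is at most $1/n$ for $g=\lceil3\log n/\log\log n\rceil$ and $L_0=\lceil(C_0\log^3n)^{1/d}\rceil$.

Fix $\lambda$ for which no pair allows $g$ rounds. When no fresh interval remains, every visited state is within $d$ steps of $U$. Each run therefore visits fewer than $m=4dgk^{d+1}+1$ states. $\square$

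**Lemma 5.** *Let $m\ge2$ and $S=(m+1)^{km+2}L^{m+k}|Y|$. An automaton with an $m$-merging labeling can be learned with at most $S$ queries of at most $S$ states each, in time polynomial in $S$ and the length of the longest counterexample.*

*Proof.* A **view** has the following parts.

- At most $m$ labeled slots, ordered from most to least recently visited.
- A partial transition function on the slots.
- A distinguished start slot, if there are fewer than $m$ slots.
- A forecast, consisting of an output and a label for each input symbol.

There are at most $S$ views. A view is **true** if some injection $\varphi$ from its slots into $Q$ preserves labels and defined transitions, sends the start slot (if any) to $q_0$, and makes the forecast correct for the image of the first slot. An *initial* view has one slot and no transitions.

An $a$-successor of a view is formed as follows. Choose an old or new slot that carries the label forecast for $a$, respecting the $a$-transition of the first slot if it is defined. Record this transition and move the chosen slot to the front. If there are now $m+1$ slots, delete the last one and all transitions incident to it. Drop the start mark if there are $m$ slots, and choose any new forecast. Some initial view is true, and every true view has a true $a$-successor for every $a$.

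The learner keeps a set of live views, initially all of them. It repeatedly discards any view that has no live $a$-successor for some $a$. Its hypothesis has the live views as states. It starts at a live initial view, follows arbitrarily chosen live successors, and gives the forecast outputs.

Suppose the hypothesis reaches a view $V$ on a string $w$, and the labels of its first slots have agreed with the trace of $w$. Then some suffix of $w$ describes a walk in $V$ that agrees with the trace, visits every slot, and ends in the first slot. Its last visits are ordered as the slots are. This follows by induction: extend the walk at each step, and when a slot is deleted, cut the walk just after its last visit there. If $V$ has fewer than $m$ slots, the suffix is all of $w$ and the walk begins at the start slot.

If $V$ is true, the image of this walk under $\varphi$ is a run of $M$. With fewer than $m$ slots it is the actual run. With $m$ slots it ends where the actual run does, by the merging property. In either case the forecast of $V$ is correct for $q_0w$.

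A counterexample therefore identifies a view that is not true. It is either an initial view with the wrong label, or the first view whose forecast is contradicted. The learner discards it. True views are never discarded, so the process ends within $S$ queries. $\square$

An open question is whether, over a fixed alphabet, a constant number of carefully chosen labels permits polynomial-time learning from labeled counterexamples with no unfolding.
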